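\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Id}{I\!d}
\newenvironment{pf}{\par\noindent{\bf Proof:}\ }{\hfill$\bullet$\par\medskip}

\title{An elementary proof of spectral clustering in numerical radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the matrices $A_N=\Id-\Lambda_N\Sigma_N$ of a discrete ordinates, long-characteristics discretization of polychromatic radiative transfer, with bounded opacity, scattering kernel and scaled quadrature weights. Benedusi, Riva, Belluzzi and Serra-Capizzano stated that their eigenvalues and singular values cluster at one, and that the cluster is strong if the scattering coefficient is bounded. We give a short proof in any space dimension, by elementary linear algebra. The weak cluster is obtained on arbitrary grids for a sparsely unbounded coefficient; for the eigenvalues, either $\|\Sigma_N\|$ or the Riemann sums of the coefficient must stay bounded. The strong cluster is obtained on quasi-uniform grids, with uniformly bounded transfer matrices and ordinates that do not concentrate near hyperplanes. The original statement puts no conditions on the grid or on the ordinates, and we show by examples that its strong part is false if either is left unrestricted.
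\end{abstract}

\section{Introduction}
Radiative transfer (RT) in a scattering medium couples two processes: propagation along straight lines, and a local exchange of photons between directions and frequencies. The discrete ordinates method represents them by a transfer matrix $\Lambda_N$ and a scattering matrix $\Sigma_N$, and leads to large linear systems with matrix $A_N=\Id-\Lambda_N\Sigma_N$. The behavior of Krylov solvers under refinement motivates the study of the spectrum of $A_N$.

The main theorem of Benedusi, Riva, Belluzzi and Serra-Capizzano \cite[Theorem~4.8]{BRBS} has two parts. First, $\{A_N-\Id\}$ is zero-distributed in the singular value and eigenvalue sense, for a possibly unbounded scattering coefficient $\gamma$. Second, if $\gamma$ is bounded, the eigenvalues and singular values of $A_N$ are strongly clustered at one. Their argument treats $\Lambda_N$ and $\Sigma_N$ separately. It relies on generalized locally Toeplitz sequences, approximating classes of sequences, an ideal of a $*$-algebra of matrix sequences, and clustering results for sampled kernels \cite{ASSU,SBG}.

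We work with the product $K_N=\Lambda_N\Sigma_N$ and need none of these tools. The first part follows from a bound on the rows of $\Lambda_N\Sigma_N$ and $\Sigma_N\Lambda_N$. For the second, we observe that $K_N^TK_N$ is an average over the rays. In $d$ space dimensions, its $d$th power is then an average over $d$-tuples of rays. A tuple of independent directions contributes a bounded Frobenius norm, and the other tuples are rare. Working with the product is essential: for isotropic scattering, neither factor is strongly clustered when both space and angle are refined, contrary to \cite[Theorems~4.6 and~4.7]{BRBS}.

The statement in \cite{BRBS} does not say how the grids are refined, and its strong part is false if every refinement is allowed (Section~\ref{sec:ex}). We prove that part for quasi-uniform grids with $\|\Lambda_N\|=O(1)$ and with ordinates that do not concentrate near hyperplanes. This includes uniform steps, which the proof in \cite{BRBS} uses, combined with refined Gauss--Legendre ordinates. For the weak eigenvalue cluster we need $\|\Sigma_N\|=O(1)$, which follows from the standing assumption of \cite[Section~3.5]{BRBS}, or else bounded Riemann sums of $|\gamma|$.

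The mechanism has well-known precedents. The closest is the two-dimensional stability analysis of Johnson and Pitk\"aranta \cite{JP}, see also Asadzadeh \cite{As}, where the square of the discrete ordinates operator is split into transversal and nearly parallel pairs of directions. We apply that idea to $d$-tuples and to the fully discrete matrix $K_N^TK_N$, and replace smoothing estimates by a count of grid points. Compactness gained by averaging over directions is the subject of the velocity averaging lemmas \cite{GLPS}, which have discrete-velocity versions \cite{Mi,AG}. Our condition on the ordinates is the discrete form of the hyperplane condition in \cite{GLPS,MK}. The passage from singular value clusters to eigenvalue clusters is studied in \cite{SBG}; here it is replaced by a classical use of the Schur form.

Sections~\ref{sec:model} and~\ref{sec:disc} fix the model and the matrices. Section~\ref{sec:spec} contains the proof, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:concl} some closing comments.

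\section{Model}\label{sec:model}
Let $D\subset\mathbb R^d$ be bounded. A \emph{ray} $\bm r=(\bm\Omega,\nu)$ consists of a unit direction and a frequency. We write $\bm\omega\in\mathbb R^d$ for the component of $\bm\Omega$ in the space variables, and consider rays with $0<|\bm\omega|\le1$. Thus $\bm\omega=\mu$ in a plane-parallel slab ($d=1$), and $\bm\omega=\bm\Omega$ for $d=3$. The intensity $I$ and the source function $S$ satisfy
\[
\bm\omega\cdot\nabla I=-\chi\,(I-S),\qquad
S(\bm x,\bm r)=\gamma(\bm x,\bm r)\int\Phi(\bm x,\bm r,\bm r')\,I(\bm x,\bm r')\,\mathrm d\bm r'+S_t(\bm x,\bm r).
\]
The thermal term $S_t$ and the inflow data do not enter $A_N$. Throughout, the opacity $\chi>0$ and the kernel $\Phi$ are bounded; an $\bm x$-dependent bound on $\Phi$ can be moved into $\gamma$. No continuity or symmetry is required.

\section{Discretization and operator assembly}\label{sec:disc}
We use the discretization of \cite[Section~3]{BRBS}, with nodes $\bm x_1,\dots,\bm x_{N_s}$, rays $\bm r_1,\dots,\bm r_{N_r}$ and $N=N_sN_r$ unknowns, ordered ray by ray. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ and the symbol $O(\cdot)$ denote constants independent of the discretization parameters, of all indices, and of the numbers $\epsilon,\delta,M$ below.

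\subsection{Transfer operator $\Lambda_N$}
For the $k$th ray, transfer is computed on lines parallel to $\bm\omega_k$. Let $\bm y_1,\bm y_2,\dots$ be the points on one line, in the order of propagation, and let $a_n\le C|\bm y_n-\bm y_{n-1}|/|\bm\omega_k|$ be the optical length of the step ending at $\bm y_n$. The implicit Euler rule $I_m=(I_{m-1}+a_mS_m)/(1+a_m)$ has the solution matrix
\[
f_{mn}=a_n\prod_{l=n}^m(1+a_l)^{-1}\quad(2\le n\le m),\qquad f_{mn}=0\quad\text{otherwise}.
\]
By telescoping,
\begin{equation}\label{eq:tel}
\sum_nf_{mn}=1-\prod_{l=2}^m(1+a_l)^{-1}\le1,\qquad \sum_ma_mf_{mn}\le a_n .
\end{equation}
Then $\Lambda_N=\mathrm{diag}(\Lambda_{[1]},\dots,\Lambda_{[N_r]})$, where $\Lambda_{[k]}$ interpolates from the nodes to the lines, applies $(f_{mn})$ on each line, and interpolates back. In the slab there is no interpolation. The interpolation matrices have bounded absolute row sums. The mesh size $h\le1$ bounds the length of the steps and the distance between any two points linked by interpolation.

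\begin{proposition}\label{prop:tube}
For all $k,i,j$,
\begin{gather}
\sum_{j'}|\Lambda_{[k]}(i,j')|\le C,\qquad |\Lambda_{[k]}(i,j)|\le Ch/|\bm\omega_k|,\label{eq:size}\\
\Lambda_{[k]}(i,j)=0\quad\text{unless}\quad \mathrm{dist}(\bm x_i-\bm x_j,\mathbb R\bm\omega_k)\le Ch.\label{eq:tube}
\end{gather}
\end{proposition}
\begin{pf}
each of the three factors of $\Lambda_{[k]}$ has bounded absolute row sums. A nonzero entry requires two points $\bm y_m,\bm y_n$ on a common line, within $h$ of $\bm x_i$ and $\bm x_j$ respectively, which gives \eqref{eq:tube}. For fixed $\bm y_m$, the steps ending at such points $\bm y_n$ cover a length at most $3h$. Their total contribution is therefore at most $C\sum a_n\le Ch/|\bm\omega_k|$, and summing against the $i$th row of the last interpolation matrix gives the bound on the entry.
\end{pf}
The proofs in Section~\ref{sec:spec} apply equally to any other formal solver satisfying \eqref{eq:size} and \eqref{eq:tube}.

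\subsection{Scattering operator $\Sigma_N$}
The quadrature weights are $w_l/N_r$, with $|w_l|\le C$, as for the Gauss--Legendre and trapezoidal rules. With $\gamma_{kj}=\gamma(\bm x_j,\bm r_k)$,
\begin{equation}\label{eq:Sigma}
\Sigma_N=\frac1{N_r}\big[G_{kl}\big]_{k,l=1}^{N_r},\qquad
G_{kl}=\mathrm{diag}_{j=1}^{N_s}\big(\gamma_{kj}\,\Phi(\bm x_j,\bm r_k,\bm r_l)\,w_l\big).
\end{equation}
Let $m_N(M)$ be the number of pairs $(k,j)$ with $|\gamma_{kj}|>M$. We call $\gamma$ \emph{sparsely unbounded} if
\[
\lim_{M\to\infty}\limsup_{N\to\infty}m_N(M)/N=0.
\]
This is the property that \cite{BRBS} draws from improper Riemann integrability. It holds whenever $\gamma$ is bounded outside every neighborhood of a compact set that is null for the limiting distribution of the points $(\bm x_j,\bm r_k)$, since small neighborhoods of that set contain a small fraction of the points.

\subsection{Global operator}
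We set $K_N=\Lambda_N\Sigma_N$ and $A_N=\Id-K_N$. For $0<\delta\le1$, let $\theta_N(\delta)$ be the fraction of the $N_r^d$ tuples $(k_1,\dots,k_d)$ for which $|\det(\bm\omega_{k_1},\dots,\bm\omega_{k_d})|<\delta$.

\begin{definition}\label{def:reg}
{\rm A sequence of discretizations is \emph{regular} if
\begin{itemize}
\item[(H1)] every ball of radius $\varrho\ge h$ contains at most $C(\varrho/h)^d$ nodes;
\item[(H2)] $\|\Lambda_{[k]}\|\le C$ for all $k$;
\item[(H3)] $\lim_{\delta\to0}\limsup_{N\to\infty}\theta_N(\delta)=0$.
\end{itemize}}
\end{definition}
Condition (H1) is quasi-uniformity of the grid. It implies that $N_s\le Ch^{-d}$ and that a tube of width $O(h)$ around a line contains $O(1/h)$ nodes.

\begin{remark}\label{rem:reg}
{\rm The usual discretizations satisfy (H2) and (H3).

For (H2), it suffices to bound absolute row and column sums. If $|\bm\omega_k|=1$, as for $d=3$, then (H2) follows from (H1), because each row and column of $\Lambda_{[k]}$ has $O(1/h)$ nonzero entries of size $O(h)$. In general, \eqref{eq:tel} bounds the column sums of $(f_{mn})$ by $\max a_n/\min a_n$. Hence (H2) also holds, grazing rays included, if the optical steps on each line are comparable and the interpolation matrices are bounded in spectral norm. In \cite{BRBS}, these steps are equal in the proof of Theorem~4.7, and the bound on interpolation is used in Section~3.5.

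Condition (H3) holds if the empirical distribution of the $\bm\omega_k$ converges weakly to a measure that gives no mass to any hyperplane through the origin. Indeed, $d$ independent samples of that measure are almost surely linearly independent, so the closed sets $\{|\det|\le\delta\}$ have product measure tending to zero with $\delta$. Gauss--Legendre nodes have the arcsine limit distribution \cite{Sz}. This therefore covers Gauss--Legendre inclinations and equispaced azimuths, when both are refined. In the slab, (H3) also holds for any fixed set of rays. No relation between the spatial and angular resolutions is needed.}
\end{remark}

\section{Spectral analysis}\label{sec:spec}

\subsection{Preliminaries}
\begin{definition}
{\rm (See \cite{Ty}.) The eigenvalues, or the singular values, of a sequence of $N\times N$ matrices are \emph{weakly clustered} at $s$ if, for every $\epsilon>0$, only $o(N)$ of them lie at distance at least $\epsilon$ from $s$. They are \emph{strongly clustered} at $s$ if this number is bounded as $N\to\infty$. A weak cluster at zero is written $\{K_N\}\sim_\lambda0$ or $\{K_N\}\sim_\sigma0$.}
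\end{definition}

For a square matrix $K$, let $q_\epsilon(K)$ be the largest size of an orthonormal family of complex vectors $v$ with $\|Kv\|\ge\epsilon$. Clearly $q_\epsilon(K)\le\|K\|_F^2/\epsilon^2$.

\begin{proposition}\label{prop:count}
Let $K$ be a square matrix.
\begin{enumerate}
\item At most $q_\epsilon(K)$ eigenvalues of $K$ have modulus at least $\epsilon$. The same bound holds for the singular values of $K$, and for the singular values of $\Id-K$ outside $(1-\epsilon,1+\epsilon)$.
\item The sum of the moduli of the eigenvalues of $K$ is at most the sum of the Euclidean norms of its rows.
\end{enumerate}
\end{proposition}
\begin{pf}
in a Schur basis of $K$, we have $|\lambda_i|=|v_i^*Kv_i|\le\|Kv_i\|$. For the right singular vectors of $K$, we have $\sigma_i=\|Kv_i\|$. For those of $\Id-K$, we have $|\sigma_i-1|=\big|\|v_i-Kv_i\|-\|v_i\|\big|\le\|Kv_i\|$. This proves part 1. If $z_n^*$ is the $n$th row of $K$, the Schur basis and the Cauchy--Schwarz inequality give
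\[
\sum_i|\lambda_i|\le\sum_n\sum_i|v_i^*e_n|\,|z_n^*v_i|\le\sum_n\|z_n\|,
\]
which is part 2.
\end{pf}

\subsection{Theoretical results}
We begin with the weak cluster, which needs no regularity.

\begin{theorem}\label{th:weak}
Let $\gamma$ be sparsely unbounded. Suppose that $N_r\to\infty$, or that the rays are fixed and $h\to0$. Then $\{A_N-\Id\}\sim_\sigma0$, and the singular values of $A_N$ are weakly clustered at one. If, in addition, either $\|\Sigma_N\|$ or $N^{-1}\sum_{k,j}|\gamma_{kj}|$ is bounded, then $\{A_N-\Id\}\sim_\lambda0$.
\end{theorem}
\begin{pf}
let $\ell_N$ be the largest Euclidean norm of a row of $\Lambda_N$. By \eqref{eq:size}, $\ell_N^2\le C\min\{1,h/\min_k|\bm\omega_k|\}$, so that $\eta_N=\ell_N/\sqrt{N_r}\to0$ in both regimes.

Replace by zero every $\gamma_{kj}$ of modulus larger than $M$, and call the resulting product $K_N'$. Its blocks are $\Lambda_{[k]}G'_{kl}/N_r$, with $G'_{kl}$ diagonal and bounded by $CM$. Hence its rows have norm at most $CM\eta_N$, and
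\[
q_\epsilon(K_N')\le CM^2\eta_N^2N/\epsilon^2=o(N).
\]
The difference $K_N-K_N'$ has rank at most $m_N(M)$, so it changes the number of singular values in any half-line by at most $m_N(M)$. By Proposition~\ref{prop:count}, $K_N$ and $A_N$ have at most $2m_N(M)+o(N)$ singular values at distance at least $\epsilon$ from $0$ and $1$ respectively. Divide by $N$, and let $N\to\infty$ and then $M\to\infty$.

The eigenvalues of $K_N$ are those of $\Sigma_N\Lambda_N=N_r^{-1}[G_{kl}\Lambda_{[l]}]$. Row $(k,j)$ of this matrix has norm at most $\ell_N$ times the norm of the same row of $\Sigma_N$, and so at most $C\min\{\eta_N|\gamma_{kj}|,\|\Sigma_N\|\}$. Part 2 of Proposition~\ref{prop:count} gives
\[
\sum_i|\lambda_i(K_N)|\le C\min\Big\{\eta_N\sum_{k,j}|\gamma_{kj}|,\ \ M\eta_NN+\|\Sigma_N\|\,m_N(M)\Big\}.
\]
Under either additional hypothesis the left side is therefore $o(N)$.
\end{pf}

\begin{remark}
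{\rm In \cite[Section~3.5]{BRBS} the matrix $\Gamma_N\Psi_N$, that is, \eqref{eq:Sigma} without the weights $w_l/N_r$, is assumed to be bounded in spectral norm. This implies $\|\Sigma_N\|\le C/N_r$, so it is stronger than our additional hypothesis. We avoid it because it excludes even isotropic scattering when $N_r\to\infty$.}
\end{remark}

From now on $\gamma$ is bounded and the discretization is regular. Put
\[
R_k=N_r^{-1/2}\,[\,G_{k1},\dots,G_{kN_r}],\qquad B_k=\Lambda_{[k]}^T\Lambda_{[k]},\qquad X_k=R_k^TB_kR_k .
\]
Each $R_kR_l^T=N_r^{-1}\sum_nG_{kn}G_{ln}$ is diagonal with bounded entries. In particular $\|R_k\|\le C$, and $\|X_k\|\le C$ by (H2). The $k$th block row of $K_N$ is $N_r^{-1/2}\Lambda_{[k]}R_k$, whence
\begin{equation}\label{eq:avg}
K_N^TK_N=\frac1{N_r}\sum_{k=1}^{N_r}X_k .
\end{equation}

\begin{proposition}\label{prop:prod}
If $|\det(\bm\omega_{k_1},\dots,\bm\omega_{k_d})|\ge\delta$, then $\|X_{k_1}\cdots X_{k_d}\|_F\le C\delta^{-d(d+1)}$.
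\end{proposition}
\begin{pf}
all directions have length at most one, so each $|\bm\omega_{k_m}|\ge\delta$. By \eqref{eq:size}, \eqref{eq:tube} and (H1), an entry of $B_{k_m}$ is a sum of $O(1/h)$ terms of size $O(h^2/\delta^2)$. Thus $B_{k_m}$ has entries $O(h/\delta^2)$, and it also satisfies \eqref{eq:tube}.

We have $X_{k_1}\cdots X_{k_d}=R_{k_1}^TYR_{k_d}$, where $Y$ is the product of $B_{k_1},\dots,B_{k_d}$ with bounded diagonal matrices in between. The entry $Y(i,j)$ is a sum of terms of size $O(h^d\delta^{-2d})$, one for each path $i=i_0,i_1,\dots,i_d=j$ such that
\[
\bm x_{i_m}-\bm x_{i_{m-1}}=t_m\bm\omega_{k_m}+O(h)\quad\text{for some }t_m\in\mathbb R,\qquad m=1,\dots,d.
\]
Adding these relations gives $\bm x_j-\bm x_i=\sum_mt_m\bm\omega_{k_m}+O(h)$. By Cramer's rule, the endpoints determine every $t_m$, and hence every $\bm x_{i_m}$, up to $O(h/\delta)$. By (H1), each of the $d-1$ intermediate nodes has $O(\delta^{-d})$ possible values. Therefore $|Y(i,j)|\le Ch^d\delta^{-d(d+1)}$. The claim follows from $\|Y\|_F\le N_s\max_{i,j}|Y(i,j)|$ and $N_s\le Ch^{-d}$.
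\end{pf}

\begin{theorem}\label{th:strong}
Let $\gamma$ be bounded and let the discretization be regular. Then the eigenvalues and the singular values of $A_N$ are strongly clustered at one, and those of $A_N-\Id$ are strongly clustered at zero.
\end{theorem}
\begin{pf}
by \eqref{eq:avg}, $(K_N^TK_N)^d$ is the average of $X_{k_1}\cdots X_{k_d}$ over all tuples. Separating the tuples with $|\det|\ge\delta$ from the rest, we obtain
\[
(K_N^TK_N)^d=Z+E,\qquad\|Z\|_F\le C\delta^{-d(d+1)},\qquad\|E\|\le C\theta_N(\delta).
\]
Given $\epsilon>0$, use (H3) to fix $\delta$ so that $\|E\|\le\epsilon^{2d}/2$ for all large $N$. If $v$ is a unit vector with $\|K_Nv\|\ge\epsilon$, Jensen's inequality in an eigenbasis of $K_N^TK_N$ gives
\[
\epsilon^{2d}\le(v^*K_N^TK_Nv)^d\le v^*(K_N^TK_N)^dv\le\|Zv\|+\epsilon^{2d}/2 .
\]
So $\|Zv\|\ge\epsilon^{2d}/2$, and $q_\epsilon(K_N)\le4\epsilon^{-4d}\|Z\|_F^2\le C\epsilon^{-4d}\delta^{-2d(d+1)}$. This bound does not depend on $N$, and part 1 of Proposition~\ref{prop:count} concludes the proof.
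\end{pf}

\section{Counterexamples}\label{sec:ex}
These examples are not used in the proofs. They explain why we treat the product, and why Theorem~\ref{th:strong} needs conditions on the discretization. We take $\chi=1$, one frequency, and isotropic scattering with equal weights, so that $G_{kl}=c\,\Id$ with $c>0$.

On a uniform partition of $[0,1]$, \eqref{eq:tel} and Bernoulli's inequality give the following fact: at any node at least halfway along the line, the row sum of $(f_{mn})$ is at least $1-(1+1/2)^{-1}=1/3$.

\subsection{The factors are not strongly clustered}
The matrix $\Sigma_N$ is $c$ times an orthogonal projector of rank $N_s$, so it has $N_s$ eigenvalues and singular values equal to $c$. In a uniform slab, applying $\Lambda_{[k]}$ to the vector of ones gives $\|\Lambda_{[k]}\|\ge1/(3\sqrt2)$ for every $k$. Hence $\Lambda_N$ has at least $N_r$ singular values above $1/5$. When $N_s,N_r\to\infty$, the singular values of neither factor are strongly clustered at zero.

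\subsection{Fixed ordinates in two dimensions}
Take the uniform $n\times n$ grid on the unit square and the four directions $\pm e_1,\pm e_2$, with the grid lines as characteristics. Then (H1) and (H2) hold, and so does the bound on $\Gamma_N\Psi_N$ assumed in \cite{BRBS}, but (H3) fails. The nonzero eigenvalues of $K_N$ are those of
\[
\frac c4\sum_{k=1}^4\Lambda_{[k]}=\frac c4\,(L\otimes\Id+\Id\otimes L),
\]
where $L$ is the sum of the two one-dimensional transfer matrices. The matrix $L$ is nonnegative with row sums at least $1/3$, so it has a Perron eigenvalue $\lambda_1\ge1/3$. Its entries are at most $2/(n-1)$, so $\|L\|_F\le4$, and all but $O(1)$ of its eigenvalues $\lambda_j$ have modulus below $1/6$. Thus $n-O(1)$ of the eigenvalues $c(\lambda_1+\lambda_j)/4$ of $K_N$ have modulus above $c/24$. The eigenvalues of $A_N$ are not strongly clustered at one as $n\to\infty$.

\subsection{Irregular spatial grids}
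In the slab $[0,1]$, with any set of rays, take $m$ steps of length close to $1/m$, each followed by $n-1$ very short steps. Consider a ray $k$ that meets the steps in this order. When the short steps shrink to zero, $\Lambda_{[k]}$ contains an invertible triangular $m\times m$ matrix, independent of $n$, with each row repeated $n$ times. Its $m$th singular value therefore tends to infinity with $n$. Since $c\Lambda_{[k]}/N_r$ is a block of $K_N$, we can choose $n$ and then the short steps so that $\sigma_m(K_N)>3$, and hence $\sigma_m(A_N)>2$. As $m\to\infty$ the mesh size tends to zero, but the singular values of $A_N$ are not strongly clustered at one, however the rays are refined.

\section{Conclusions}\label{sec:concl}
Theorems~\ref{th:weak} and~\ref{th:strong} establish the weak and the strong part of \cite[Theorem~4.8]{BRBS} in every space dimension, the strong part for regular discretizations. The proof uses the block structure of the matrices, the Schur and singular value decompositions, and a count of paths on the grid. Some restriction on both the grid and the ordinates is necessary for the strong part, although we do not claim that (H1)--(H3) are the weakest possible. Kernels containing a Dirac mass, such as coherent scattering, are outside the hypotheses here, as they are outside those of the theorem in \cite{BRBS}.

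\begin{thebibliography}{99}
\bibitem{ASSU} A.~S. Al-Fhaid, S.~Serra-Capizzano, D.~Sesana, M.~Z. Ullah, \emph{Singular-value (and eigenvalue) distribution and Krylov preconditioning of sequences of sampling matrices approximating integral operators}, Numer. Linear Algebra Appl. 21 (2014), 722--743.
\bibitem{As} M.~Asadzadeh, \emph{Analysis of a fully discrete scheme for neutron transport in two-dimensional geometry}, SIAM J. Numer. Anal. 23 (1986), 543--561.
\bibitem{AG} N.~Ayi, T.~Goudon, \emph{Regularity of velocity averages for transport equations on random discrete velocity grids}, Anal. PDE 10 (2017), 1201--1225.
\bibitem{BRBS} P.~Benedusi, S.~Riva, L.~Belluzzi, S.~Serra-Capizzano, \emph{Analysis of eigenvalue clustering leads to optimal scaling in numerical radiative transfer}, arXiv:2602.21958 (2026).
\bibitem{GLPS} F.~Golse, P.-L. Lions, B.~Perthame, R.~Sentis, \emph{Regularity of the moments of the solution of a transport equation}, J. Funct. Anal. 76 (1988), 110--125.
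\bibitem{JP} C.~Johnson, J.~Pitk\"aranta, \emph{Convergence of a fully discrete scheme for two-dimensional neutron transport}, SIAM J. Numer. Anal. 20 (1983), 951--966.
\bibitem{Mi} S.~Mischler, \emph{Convergence of discrete-velocity schemes for the Boltzmann equation}, Arch. Rational Mech. Anal. 140 (1997), 53--77.
\bibitem{MK} M.~Mokhtar-Kharroubi, \emph{Optimal spectral theory of the linear Boltzmann equation}, J. Funct. Anal. 226 (2005), 21--47.
\bibitem{SBG} S.~Serra-Capizzano, D.~Bertaccini, G.~H. Golub, \emph{How to deduce a proper eigenvalue cluster from a proper singular value cluster in the nonnormal case}, SIAM J. Matrix Anal. Appl. 27 (2005), 82--86.
\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{Ty} E.~E. Tyrtyshnikov, \emph{A unifying approach to some old and new theorems on distribution and clustering}, Linear Algebra Appl. 232 (1996), 1--43.
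\end{thebibliography}

\end{document}
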